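# A Finite Convolution Bound Survives Adaptation of Linearly Entering Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several adaptive controllers are known to provide a convolution bound with an exponentially decaying kernel. We ask whether the kernel can have finite length, as it does in deadbeat control, and how short it can be. We consider nonlinear discrete-time plants of linear growth with $d\ge2$ unknown parameters, which enter linearly and lie in a compact set. If a kernel of length $N$ is achievable, with a uniform gain and controller order, when the parameters are known, then one adaptive controller achieves length $(\Lambda+1)N-1$, where $\Lambda=d+\lceil2\sqrt{d-1}\,\rceil$. For some such plants no controller achieves a length below $\Lambda N$. In particular, the worst-case length for $N=1$ is exactly $\Lambda$.

## 1. Introduction

A convolution bound says that a closed-loop system forgets its initial condition and its past inputs at an exponential rate. Such bounds have been obtained for first-order, pole placement, model reference and set-point adaptive controllers [2]–[6]. Shahab and Miller [1] showed that, for a broad class of nonlinear plants, any such bound yields robustness to slow parameter drift, occasional jumps and small unmodelled dynamics.

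Both applications in [1] are built on deadbeat designs. If the parameters were known, then the kernel would vanish after finitely many steps. The adaptive bounds instead have an infinite tail, and for the ideal projection algorithm this tail is really there (Section 6.2). Must adaptation create a tail? If not, by how much must it lengthen the kernel?

We answer these questions for the plant class of [1], with $d\ge2$ parameters in a compact set. Suppose that the known-parameter controllers have a common order and provide a kernel of length $N$ with a common gain. Set

$$\Lambda:=d+\big\lceil2\sqrt{d-1}\,\big\rceil .$$

We construct an adaptive controller whose kernel has length $(\Lambda+1)N-1$. The size and shape of the parameter set affect only the gain, and the controller uses neither probing nor a bound on the noise. We then construct a plant for which every controller needs length at least $\Lambda N$. Counting equations suggests the factor $d+1$, and this does suffice without noise. The square root is the price of a finite noise gain. We also show that a finite kernel confers tolerance to arbitrarily fast parameter variation, provided that the variation pauses at bounded intervals.

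The closest results that we know of are as follows.

- Shakouri, Heidema and van Waarde [7] characterize when a compact set of noise-free linear state-space plants can be stabilized at a prescribed positive decay rate.
- Ho, Le, Doyle and Yue [8] combine known-parameter controllers with a selection of models which fit the data, an architecture which we also use. Their mistake bounds grow with the size of the parameter set relative to a robustness margin.
- Hanba [9] adaptively steers a nonlinear plant to a neighborhood of a target in finite time.
- Zhang, Fridman and Wang [10] study bounds in terms of a finite window of the input, called fixed-time input-to-state stability, for systems with nilpotent matrices and unknown delays.

To our knowledge, neither the existence of a finite kernel for the class of [1] nor its optimal length has been established before.

We write $\mathbb N=\{1,2,\dots\}$, and $\|\cdot\|$ is the Euclidean norm or the matrix norm which it induces. A map $f$ has a *bounded gain* if $\|f(v)\|\le\nu\|v\|$ for some $\nu$ and all $v$; the least such $\nu$ is written $\|f\|$. Intervals of times or indices consist of integers.

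## 2. The Setup

Following [1], let

$$\phi(t)=\big(y(t),\dots,y(t-n_y+1),\,u(t),\dots,u(t-n_u+1)\big)$$

be a column vector of outputs $y\in\mathbb R^{m_y}$ and inputs $u\in\mathbb R^{m_u}$, and consider the plant

$$y(t+1)=\theta^{*\top}f(\phi(t))+w(t),\qquad\theta^*\in\mathcal S\subset\mathbb R^{p\times m_y}.\tag{1}$$

We assume that **$f$ has a bounded gain** and that **$\mathcal S$ is compact**. We refer to this plant as $(f,\mathcal S)$, and we set $D:=\|f\|\operatorname{diam}\mathcal S$.

Let $\mathcal V\subset\mathbb R^p$ be the span of the columns of all differences $\theta-\theta'$ with $\theta,\theta'\in\mathcal S$. Throughout, $d\ge2$ is an integer with $\dim\mathcal V\le d$. One may always take $d=\max\{p,2\}$, whatever the number of outputs.

Let $x(t)$ denote $\phi(t)$ with the entry $u(t)$ removed. With $r$ an exogenous signal, our controllers have the form

$$\begin{aligned}z_i(t+1)&=g_i\big(z_1(t),z_2(t),\phi(t),y(t+1),r(t),t,t_0\big),\quad i=1,2,\\u(t)&=h\big(z_1(t),z_2(t),x(t),r(t)\big),\qquad t\ge t_0.\end{aligned}\tag{2}$$

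Both sub-states are finite-dimensional, $z_2$ evolves in a set $\mathcal X$, and no continuity is required. This is the class of [1], written so that $u(t)$ is defined explicitly. We abbreviate

$$\xi(t):=\|(\phi(t),z_1(t))\|,\qquad\zeta(t):=\|(x(t),z_1(t))\|\le\xi(t),$$

$$\rho(\tau,t):=\sum_{j=\tau}^{t-1}\big(\|r(j)\|+\|w(j)\|\big)+\|r(t)\|.$$

Enlarging the interval $[\tau,t]$ cannot decrease $\rho(\tau,t)$.

> **Definition 1.** The controller (2) provides a **finite convolution bound** for $(f,\mathcal S)$ with length $L\in\mathbb N$ and gain $c\ge1$ if, for all $\theta^*\in\mathcal S$, all initial times and initial conditions, all sequences $w$ and $r$, and all $t\ge\tau\ge t_0$,
> $$\xi(t)\le\begin{cases}c\,\zeta(\tau)+c\,\rho(\tau,t),&t-\tau<L,\\c\,\rho(t-L,t),&t-\tau\ge L.\end{cases}\tag{3}$$

**Remark 1.** A bound of length $L$ is also one of every greater length. For *every* $\lambda\in(0,1)$, it implies the convolution bound of [1]:

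$$\xi(t)\le c'\lambda^{t-\tau}\xi(\tau)+c'\sum_{j=\tau}^{t-1}\lambda^{t-j-1}\big(\|r(j)\|+\|w(j)\|\big)+c'\|r(t)\|,\tag{4}$$

with $c'=c\lambda^{1-L}$.

We need two lemmas. The first limits the growth caused by a wrong parameter.

**Lemma 1.** *Suppose that (2) provides a finite convolution bound with gain $c$ for $(f,\{\theta\})$, where $\theta\in\mathcal S$. If it is applied to (1) with any constant or time-varying parameter $\theta^*(t)\in\mathcal S$, then*

$$\xi(t)\le c(1+cD)^{t-\tau}\big(\zeta(\tau)+\rho(\tau,t)\big),\qquad t\ge\tau\ge t_0.$$

*Proof.* The same trajectory is produced by the parameter $\theta$ and the disturbance $w(j)+(\theta^*(j)-\theta)^\top f(\phi(j))$, whose norm is at most $\|w(j)\|+D\xi(j)$. Hence

$$\xi(s)\le c\big(\zeta(\tau)+\rho(\tau,t)\big)+cD\sum_{j=\tau}^{s-1}\xi(j),\qquad s\in[\tau,t],$$

and the claim follows by induction on $s$. ∎

**Lemma 2.** *Let $\Gamma\ge2$, $K\in\mathbb N$ and $M=(4\Gamma)^K$, and let $k_0<\dots<k_d<k_0+K$ be integers. A matrix $(H_{ij})_{i,j=0}^d$ is nonsingular if*

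$$|H_{ii}|\ge1-\tfrac1M,\qquad|H_{ij}|\le\tfrac2M\ \ (j<i),\qquad|H_{ij}|\le\Gamma^{k_j-k_i}\ \ (j>i).$$

*Proof.* Multiply $H_{ij}$ by $(4\Gamma)^{k_i-k_j}$; this is a similarity transformation. In each row, the moduli to the right of the diagonal now sum to less than $1/3$. Those to the left sum to at most $\frac2M\sum_{m=1}^{K-1}(4\Gamma)^m<2/7$. The diagonal entry has modulus at least $7/8$, so the matrix is strictly diagonally dominant. ∎

## 3. Existence of a Finite Convolution Bound

An adaptive controller can provide a finite convolution bound only if this can be done when the parameter is known. So the following is necessary for some $N$ and $c$.

**Assumption 1.** For each $\theta\in\mathcal S$, a controller $\mathcal C_\theta$ of the form (2) provides a finite convolution bound for $(f,\{\theta\})$ with length $N$ and gain $c$. The numbers $N$ and $c$ and the state dimensions do not depend on $\theta$.

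It is also sufficient.

> **Theorem 1.** Under Assumption 1, there is a controller of the form (2) which provides a finite convolution bound for $(f,\mathcal S)$ with length
> $$L=(\Lambda+1)N-1$$
> and with a gain which depends only on $c$, $N$, $D$ and $d$.

**Remark 2.** The starting point is a familiar dimension count; compare [11] and the eluder dimension of [12]. Run $\mathcal C_{\hat\theta}$ until a prediction error is nonzero. Then restart with a parameter which exactly fits as long a stretch of the latest data as possible. Once $w$ and $r$ vanish, each restart enlarges the span of the projections onto $\mathcal V$ of the regressors $f(\phi)$ seen since then. So there are at most $d$ further restarts, and $\phi$ is zero within $(d+1)N$ steps. The difficulty is to obtain a linear bound in the noise, on every window at once, when the noise level is unknown and may vary by arbitrary factors.

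**Proof of Theorem 1.** First observe that

$$\Lambda=d+\min_{q\in\mathbb N}\Big(q+\Big\lceil\frac{d-1}q\Big\rceil\Big).\tag{5}$$

Indeed, two positive integers whose product is at least $d-1$ have a sum of at least $m:=\lceil2\sqrt{d-1}\rceil$, while $\lceil m/2\rceil\lfloor m/2\rfloor=\lfloor m^2/4\rfloor\ge d-1$. Fix a minimizer $q$, and set

$$c_1:=c(1+cD)^N,\qquad\Gamma:=2+3cc_1ND,\qquad M:=(4\Gamma)^\Lambda.$$

**Step 1: The controller.** Let $t_k=t_0+kN$, and call $I_k=[t_k,t_{k+1})$ block $k$. For $\theta\in\mathcal S$ define

$$e_\theta(t):=y(t+1)-\theta^\top f(\phi(t)),\qquad E_k(\theta):=\max_{t\in I_k}\|e_\theta(t)\|,$$

$$R[\sigma,k]:=\min_{\theta\in\mathcal S}\ \max_{\sigma\le j\le k}E_j(\theta).$$

On block $k$ we apply $\mathcal C_{\hat\theta_k}$, and we write $\varepsilon_k:=E_k(\hat\theta_k)$. On block $0$, the estimate $\hat\theta_0\in\mathcal S$ and the state of its controller are arbitrary. For $k\ge1$, the controller $\mathcal C_{\hat\theta_k}$ is started at time $t_k$ with $z_1=0$ and a fixed admissible second sub-state.

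The estimates are chosen using a queue $Q_k$ of at most $d-1$ earlier block indices, with $Q_1=\varnothing$. For $k\ge1$:

1. Set $\sigma_k:=\min(Q_k\cup\{k\})-1$, and let $\hat\theta_k$ attain $R[\sigma_k,k-1]$. Ties are broken by any fixed rule.
2. When the block ends, call it *informative* if $\varepsilon_k>M\,R[\sigma_k,k]$.
3. If it is informative and $|Q_k|<d-1$, form $Q_{k+1}$ by adding $k$ (a *push*). Otherwise, remove the $q$ oldest entries, or all of them if there are fewer than $q$ (a *pop*).

The sequence $\sigma_k$ is nondecreasing. While an index remains in the queue, there are at most $d-2$ further pushes and fewer than $\lceil(d-1)/q\rceil$ pops. Hence $k-\sigma_k<\Lambda$, and only $\Lambda$ blocks of data are ever needed.

This controller has the form (2). Its sub-state $z_1$ is that of the active $\mathcal C_{\hat\theta_k}$. Its sub-state $z_2$ holds the other sub-state of $\mathcal C_{\hat\theta_k}$, the estimate, the queue and the data. The initial contents of the last two are ignored.

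**Step 2: Preliminary bounds.** The vector $x(t_{k+1})$ would be unchanged if $\mathcal C_{\hat\theta_k}$ were left running, and $\zeta(t_{k+1})=\|x(t_{k+1})\|$. So Lemma 1 gives, for $\tau\le t$ in $I_k$,

$$\xi(t)\le c_1\big(\zeta(\tau)+\rho(\tau,t)\big),\qquad\zeta(t_{k+1})\le c_1\big(\zeta(\tau)+\rho(\tau,t_{k+1})\big).\tag{6}$$

Applying this on at most $\Lambda+2$ successive blocks, with $c_2:=(2c_1)^{\Lambda+2}$, yields

$$\xi(t)\le c_2\big(\zeta(\tau)+\rho(\tau,t)\big),\qquad0\le t-\tau\le L.\tag{7}$$

On block $k$, the data are also a trajectory of the plant with parameter $\hat\theta_k$ and disturbance $e_{\hat\theta_k}$. The second case of (3), applied to $\mathcal C_{\hat\theta_k}$, therefore gives

$$\zeta(t_{k+1})\le c\big(N\varepsilon_k+\rho(t_k,t_{k+1})\big).\tag{8}$$

Now fix $a\ge0$ and put $W:=\rho(t_a,t_{a+\Lambda})$. We claim that

$$\varepsilon_k\le MW\quad\text{for some }k\in[a,a+\Lambda).\tag{9}$$

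Suppose instead that $\varepsilon_k>MW$ throughout this range. If $k$ and $k+1$ lie in the range and $t\in I_{k+1}$, then (6) and (8) give

$$D\|\phi(t)\|\le Dc_1(cN\varepsilon_k+cW+W)\le(\Gamma-2)\varepsilon_k.$$

Since $\|e_\theta(t)\|\le\|w(t)\|+D\|\phi(t)\|$, it follows that $\varepsilon_{k+1}\le\Gamma\varepsilon_k$. Consequently

$$D\|\phi(t)\|\le\Gamma^{j-k}\varepsilon_k,\qquad t\in I_j,\quad a\le k<j<a+\Lambda.\tag{10}$$

Steps 3 and 4 derive a contradiction.

**Step 3: If there is a pop at $k\in(a,a+\Lambda)$, then $Q_k$ has an entry $\le a$.** Suppose that it has none. Then $\sigma_k\ge a$, so using $\theta^*$ shows that $R[\sigma_k,k]\le W$. Block $k$ is therefore informative, and the pop must be due to a full queue:

$$Q_k=\{k_1<\dots<k_{d-1}\}.$$

Put $k_0:=\sigma_k=k_1-1\ge a$ and $k_d:=k$.

Let $\theta_0:=\theta^*$, so that $E_{k_0}(\theta_0)\le W<\varepsilon_{k_0}/M$. For $i\ge1$, let $\theta_i$ attain $R[\sigma_{k_i},k_i]$. Block $k_i$ is informative and $\sigma_{k_i}\le k_0$, so

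$$E_{k_j}(\theta_i)<\frac{\varepsilon_{k_i}}M\quad(j\le i),\qquad E_{k_j}(\hat\theta_{k_i})<\frac{\varepsilon_{k_i}}M\quad(j<i).\tag{11}$$

The second inequality uses $R[\sigma_{k_i},k_i-1]\le R[\sigma_{k_i},k_i]$. Notice that (11) holds however large the disturbance was before $t_a$.

For $i=0,\dots,d$, choose $s_i\in I_{k_i}$ for which $v_i:=e_{\hat\theta_{k_i}}(s_i)/\varepsilon_{k_i}$ is a unit vector, and define

$$H_{ij}:=\frac{v_i^\top(\theta_i-\hat\theta_{k_i})^\top f(\phi(s_j))}{\varepsilon_{k_i}}=\frac{v_i^\top\big(e_{\hat\theta_{k_i}}(s_j)-e_{\theta_i}(s_j)\big)}{\varepsilon_{k_i}}.$$

The second expression and (11) give $H_{ii}\ge1-1/M$, and $|H_{ij}|\le2/M$ for $j<i$. The first expression and (10) give $|H_{ij}|\le\Gamma^{k_j-k_i}$ for $j>i$. By Lemma 2 with $K=\Lambda$, the matrix $H$ is nonsingular. However, the $d+1$ vectors $(\theta_i-\hat\theta_{k_i})v_i$ lie in $\mathcal V$, so the rows of $H$ are linearly dependent. This completes Step 3.

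**Step 4: Counting.** Let $n:=|Q_{a+1}|\le d-1$. Suppose that the $\Lambda-1$ blocks in $(a,a+\Lambda)$ yield $U$ pushes and $P$ pops. After $\lceil n/q\rceil$ pops no entry $\le a$ remains, so Step 3 gives $P\le\lceil n/q\rceil$. In particular, $qP\le n+q-1$. We also have

$$n+U-qP\le|Q_{a+\Lambda}|\le d-1,$$

so $U\le d+q-2$. By (5),

$$\Lambda-1=U+P\le d+q-2+\Big\lceil\frac{d-1}q\Big\rceil=\Lambda-2.$$

This contradiction proves (9).

**Step 5: The bound.** The first case of (3) follows from (7). For the second, let $t\ge t_0+L$ and choose $a\ge0$ so that $t\in I_{a+\Lambda}$. Then $t_a\ge t-L$, so $W\le\rho(t-L,t)$. With $k$ as in (9), inequality (8) gives $\zeta(t_{k+1})\le c(NM+1)W$. Applying (7) on $[t_{k+1},t]$, we obtain

$$\xi(t)\le c_2\big(c(NM+1)+1\big)\rho(t-L,t).\qquad∎$$

## 4. Optimality of the Length

The queue balances two losses. Discarding $q$ blocks at a time may throw away about $q$ good ones, while about $d/q$ attempts may be needed to discard all of the corrupted ones. We now show that, in the worst case, no controller avoids this trade-off.

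> **Theorem 2.** For every $d\ge2$ and $N\in\mathbb N$ there is a single-input single-output plant $(f,\mathcal S)$, with $f$ continuous and of bounded gain and with $\mathcal S\subset\{1\}\times\mathbb R^d$ compact, such that:
>
> (i) Assumption 1 holds with length $N$;
>
> (ii) no controller provides a finite convolution bound for $(f,\mathcal S)$ with length less than $\Lambda N$, whatever the gain.

**Remark 3.** The proof of (ii) applies to every deterministic causal controller, including those with unlimited memory.

**Proof of Theorem 2.**

**Step 1: The parameter set.** For $\ell\in\mathbb N$ put

$$\beta_\ell:=2^{-\ell-2},\qquad\delta_\ell:=2^{-3(\ell!)^2}.$$

Then $\delta_\ell\le\beta_\ell$, and $\delta_\ell=\delta_{\ell-1}^{\ell^2}$ for $\ell\ge2$. For $\kappa\in(\mathbb N\cup\{\infty\})^d$, let $|\kappa|:=\sum_i\kappa_i$ and

$$\vartheta_i(\kappa):=2^{-\kappa_i}+\delta_{|\kappa|},\qquad i=1,\dots,d,$$

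where $2^{-\infty}=\delta_\infty=0$. The set $\mathcal S$ of all $(1,\vartheta(\kappa))$ is a continuous image of a compact space, so it is compact.

A *label* is a pair $\alpha=(\kappa,\iota)\in\mathbb N^d\times\{1,\dots,d\}$, and its *level* is $\ell=|\kappa|$. For each label define

$$F_\alpha(\vartheta,s):=\begin{cases}(1-\sin\pi s)\beta_\ell+\sin(\pi s)\,(\delta_\ell+2^{-\kappa_\iota}-\vartheta_\iota),&0\le s\le1,\\\beta_\ell+\sin(2\pi s)\,(2^{-\kappa_i}-\vartheta_i),&i<s\le i+1,\ \ 1\le i\le d,\\\beta_\ell,&\text{otherwise.}\end{cases}$$

This is continuous in $s$. We say that $s$ *tests* coordinate $i$ in the second case, and coordinate $\iota$ in the other two. If $i$ is the tested coordinate, then

$$F_\alpha(\vartheta,s)=G+\psi\,(2^{-\kappa_i}-\vartheta_i),\qquad\delta_\ell\le G\le\beta_\ell,\quad|\psi|\le1.\tag{12}$$

Here $G$ and $\psi$ depend only on $(\alpha,s)$, and $G=\beta_\ell$ unless $0\le s\le1$.

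For every $\alpha$ and $\kappa'$, the function $F_\alpha(\vartheta(\kappa'),\cdot)$ has a zero with $0\le s\le d+1$. If $\kappa'=\kappa$, take $s=1/2$. Otherwise choose $i$ with $\kappa_i'\ne\kappa_i$. Since $2^{-\kappa_i'}\le\vartheta_i(\kappa')\le\frac54\,2^{-\kappa_i'}$, we have

$$|2^{-\kappa_i}-\vartheta_i(\kappa')|\ge\tfrac38\,2^{-\kappa_i}\ge\beta_\ell,$$

so there is a zero between $i$ and $i+1$.

**Step 2: The plant.** We use a set $\mathcal Y$ of labelled positive numbers, accumulating only at zero, with the following property:

$(\ast)$ If $\alpha$ has level $\ell$ and $0<Y\le2^{-\ell}$, then some $\eta\in\mathcal Y$ with label $\alpha$ satisfies $(1-\delta_{2\ell})Y\le\eta\le Y$.

To construct it, for each $n\in\mathbb N$ place finitely many new points between $2^{-n-2}$ and $2^{-n}$. Choose them so that each of the finitely many labels of level at most $n$ occurs between $(1-\delta_{2n})Y$ and $Y$ whenever $2^{-n-1}<Y\le2^{-n}$.

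Write $\alpha(\eta)$ for the label of $\eta$. Choose continuous functions $0\le\chi_\eta\le1$ with $\chi_\eta(\eta)=1$ and with pairwise disjoint supports, that of $\chi_\eta$ lying between $\eta/2$ and $2\eta$. Take $n_y=N$ and $n_u=1$. With $Y:=y(t-N+1)$, the plant is

$$y(t+1)=\sum_{\eta\in\mathcal Y}\chi_\eta(Y)\,Y\,F_{\alpha(\eta)}\big(\vartheta,u(t)/Y\big)+w(t),\tag{13}$$

where the sum is zero for $Y\le0$. By (12), the sum is affine in $\vartheta$, with coefficients bounded by $|Y|$. It is locally finite for $Y>0$, so the coefficients are continuous everywhere. Thus (13) has the form (1), with $\theta^*=(1,\vartheta)$ and with $f$ as claimed.

If $\vartheta$ is known and some $\chi_\eta(Y)\ne0$, set $u(t)=sY$, where $s$ is the zero found in Step 1. If every $\chi_\eta(Y)=0$, set $u(t)=0$. Then $y(t+1)=w(t)$ and $|u(t)|\le(d+1)\|x(t)\|$. This proves (i), with gain $d+2$.

**Step 3: A trajectory.** Suppose that some controller provides length $\Lambda N-1$ with gain $\gamma$. Put $T:=2\Lambda(\Lambda+1)$ and let $\ell_0\ge T$. Take $r=0$, $t_0=0$ and any initial controller state. We first generate the outputs, and only afterwards choose $\theta^*$ and $w$ to explain them.

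All outputs are zero except for $Y_j:=y(jN-N+1)$, $j\ge0$. Each $Y_j$ is a point of $\mathcal Y$, with label $(\kappa^j,\iota^j)$. Using $(\ast)$, choose $Y_0$ of level $\ell_0$ with $2^{-\ell_0-1}\le Y_0\le2^{-\ell_0}$.

In *round* $j$, the controller produces $s_j:=u(jN)/Y_j$. Let $i_j$ be the tested coordinate, and let $G_j$ and $\psi_j$ be as in (12). Call the round a *hit* if $0\le s_j\le1$, and a *miss* otherwise. The next label is defined as follows:

- $\iota^{j+1}:=i_j$;
- after a miss, $\kappa^{j+1}:=\kappa^j$;
- after a hit, add one to a coordinate of $\kappa^j$ which was least recently tested in rounds $0,\dots,j$, counting untested coordinates as least recent.

The level rises by at most one and $G_jY_j\le\beta_{|\kappa^j|}$. So $(\ast)$ provides $Y_{j+1}$ with the new label and with

$$(1-\delta_{2\ell_0})G_jY_j\le Y_{j+1}\le G_jY_j.\tag{14}$$

**Step 4: Some parameter explains many consecutive rounds.** Let $A_n$ be the largest $A\le n$ such that

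$$\kappa^j_{i_j}=\kappa^n_{i_j}\quad\text{for all }j\in[n-A,n).$$

We claim that $A_n\ge\Lambda-1$ for some $n\in[\Lambda,T]$. Suppose instead that $A_n\le\Lambda-2$ on this range.

A miss at round $n$ gives $A_{n+1}=A_n+1$. Hence any $\Lambda$ consecutive rounds in $[0,T)$ contain a hit. For a hit $n<T-\Lambda$, let $\nu(n)\le\Lambda-1$ be the number of misses between it and the next hit.

Consider a hit $n\in[2\Lambda,T-\Lambda)$. Let $m$ be the coordinate which it increments, and let $b\le n$ be the last round to test $m$, with $b=-1$ if there is none. A coordinate tested in a round $j\in(b,n]$ remains more recently tested than $m$ throughout $[j,n]$, so it is not incremented in those rounds. Therefore

$$A_{n+1}\ge n-b.$$

It follows that $b\ge n-\Lambda+2\ge\Lambda$.

By the choice of $m$, each of the other $d-1$ coordinates is tested in $(b,n]$. Its first test in that interval is a miss, because a hit tests the same coordinate as the preceding round. So $(b,n]$ contains at least $d-1$ misses.

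Each of these belongs to a run of misses which follows a hit in $(n-2\Lambda,n)$ and is ended by a hit in $(b,n]$. Let $n'$ be the hit which precedes the longest of these runs. Then $(b,n]$ contains at least $\lceil(d-1)/\nu(n')\rceil$ hits, and (5) gives

$$n-b\ge d-1+\Big\lceil\frac{d-1}{\nu(n')}\Big\rceil\ge\Lambda-1-\nu(n').$$

Hence

$$\Lambda-2\ge A_{n+1+\nu(n)}\ge\Lambda-1-\nu(n')+\nu(n),$$

which means that $\nu(n')\ge\nu(n)+1$.

Start from a hit in $[T-2\Lambda,T-\Lambda)$. By the choice of $T$, we can pass from $n$ to $n'$ a total of $\Lambda$ times. This produces a hit with $\nu\ge\Lambda$, which is impossible. The claim is proven.

**Step 5: The contradiction.** Take $n$ as in the claim and put $\ell:=|\kappa^n|$, so that $\ell_0\le\ell\le2\ell_0$. Choose $\theta^*=(1,\vartheta(\kappa^n))$ and define $w$ by (13). The signals of Step 3 are then a closed-loop trajectory.

We have $w(t)=0$ unless $N$ divides $t$. For $j\in[n-\Lambda+1,n)$, the claim, (12) and (14) give

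$$|w(jN)|=|Y_{j+1}-G_jY_j+\psi_j\delta_\ell Y_j|\le2\delta_\ell.$$

These are the only multiples of $N$ among the $\Lambda N-1$ times preceding $nN$. So (3) yields

$$Y_n\le\xi(nN)\le2\gamma\Lambda\,\delta_{\ell-1}^{\ell^2}.$$

On the other hand, $G_j\ge\delta_{\ell-1}$ for every $j<n$. For a hit, this holds because its level is at most $\ell-1$. For a miss, it holds because $G_j\ge\beta_\ell\ge\delta_{\ell-1}$. Thus $Y_{j+1}\ge\delta_{\ell-1}^2Y_j$. Since also $Y_0\ge\delta_{\ell-1}$, we obtain

$$Y_n\ge\delta_{\ell-1}^{2T+1}.$$

The numbers $\gamma$, $\Lambda$ and $T$ do not depend on $\ell_0$, so the two bounds conflict when $\ell_0$ is large. By Remark 1, all shorter lengths are excluded as well. ∎

## 5. Tolerance to Time-Variation

By Remark 1, the robustness theorems of [1] apply to the controller of Theorem 1. They require the average variation of the parameter to be small. With a finite kernel, the variation needs to be small only once in a while.

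For $T\ge L$ and $\epsilon\ge0$, let $\mathcal P(L,T,\epsilon)$ be the set of $\mathcal S$-valued sequences for which every $T$ consecutive times contain a *pause*: an interval $[s,s+L)$ on which $\|\theta^*(j)-\theta^*(s)\|\le\epsilon$. Between pauses, the parameter may jump across $\mathcal S$ at every step.

> **Theorem 3.** Suppose that (2) provides a finite convolution bound for $(f,\mathcal S)$ with length $L$. For every $T\ge L$ there is a $\gamma>0$ such that, for every $\epsilon\ge0$ and $\theta^*\in\mathcal P(L,T,\epsilon)$, all closed-loop trajectories satisfy
> $$\xi(t)\le\gamma\epsilon\,\zeta(t-T)+\gamma\,\rho(t-T,t),\qquad t\ge t_0+T.\tag{15}$$
> If $\epsilon=0$, then (3) holds with length $T$ and a suitable gain. If $0<\gamma\epsilon<1$, then (4) holds with $\lambda=(\gamma\epsilon)^{1/T}$ and a suitable gain.

**Proof of Theorem 3.** Let $c$ be the gain, and put $c_3:=c(1+cD)^T$ and $W:=\rho(t-T,t)$. By Lemma 1, $\xi(j)\le c_3(\zeta(t-T)+W)$ on $[t-T,t]$.

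Choose a pause $[s,s+L)\subset[t-T,t)$. Regard $\theta^*(s)$ as the plant parameter, and absorb the difference into the disturbance. The second case of (3) gives

$$\xi(s+L)\le cW+cL\min\{\epsilon\|f\|,D\}\,c_3\big(\zeta(t-T)+W\big).$$

Lemma 1 also gives $\xi(t)\le c_3(\xi(s+L)+W)$, and (15) follows.

For $\epsilon=0$, combine (15) with Lemma 1. For $\epsilon>0$, iterate (15) $n=\lfloor(t-\tau)/T\rfloor$ times to obtain

$$\xi(t)\le\lambda^{nT}\xi(t-nT)+\gamma\sum_{i=0}^{n-1}\lambda^{iT}\rho\big(t-(i+1)T,\,t-iT\big).$$

Bounding $\xi(t-nT)$ by Lemma 1 yields (4). ∎

**Remark 4.** The same controller and the same pause length work for every $T$. Only the gain and the admissible $\epsilon$ depend on $T$.

## 6. Applications

We first treat a class for which the square-root term can be removed, and then the two plant classes considered in [1].

### 6.1. Nonlinear One-Step-Ahead Adaptive Control

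Consider the scalar plant

$$y(t+1)=\theta^{*\top}f_0(y(t))+u(t)+w(t),\qquad\theta^*\in\mathcal S_0,\tag{16}$$

where $f_0:\mathbb R\to\mathbb R^d$ has a bounded gain and $\mathcal S_0\subset\mathbb R^d$ is compact. Here the input can cancel any prediction, so the controller need not commit to a single window of data. We combine the windows by intersecting intervals, in the spirit of Lepski's method [13].

> **Theorem 4.** Some controller provides a finite convolution bound of length $d+1$ for (16). If $\mathcal S_0$ has an interior point and the components of $f_0$ are real analytic and linearly independent, then no shorter length is possible.

**Proof of Theorem 4.** Set $D:=\|f_0\|\operatorname{diam}\mathcal S_0$, $\Gamma:=2+2D$ and $M:=(4\Gamma)^{d+1}$. Write $f_t:=f_0(y(t))$ and $e_\theta(t):=y(t+1)-u(t)-\theta^\top f_t$. For $\theta\in\mathcal S_0$ and $0\le\ell\le\min\{d,t-t_0\}$, define

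$$\mu_\ell(t):=\max_{\Delta\in\mathcal S_0-\mathcal S_0}\Big(\Delta^\top f_t-M\max_{1\le j\le\ell}|\Delta^\top f_{t-j}|\Big)\ge0,$$

$$B_t(\theta,\ell):=\mu_\ell(t)+M\max_{1\le j\le\ell}|e_\theta(t-j)|,$$

where an empty maximum is zero. For $\ell\le\ell'$ we have

$$|(\theta-\theta')^\top f_t|\le\mu_\ell(t)+M\max_{1\le j\le\ell}|e_\theta(t-j)-e_{\theta'}(t-j)|\le B_t(\theta,\ell)+B_t(\theta',\ell').$$

So the closed real intervals with centers $\theta^\top f_t$ and radii $B_t(\theta,\ell)$ meet pairwise, and hence have a common point. Let $\hat y(t)$ be the smallest one, and set $u(t)=r(t)-\hat y(t)$. The required data are stored in $z_2$. Taking $(\theta,\ell)=(\theta^*,0)$ shows that

$$|y(t+1)|\le D|y(t)|+|r(t)|+|w(t)|,\qquad|u(t)|\le c_4|y(t)|+|r(t)|,\tag{17}$$

for a constant $c_4$.

Fix $\tau\ge t_0$ and put $W:=\rho(\tau,\tau+d+1)$. Taking $(\theta,\ell)=(\theta^*,i)$ shows that

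$$|y(\tau+i+1)|\le\mu_i(\tau+i)+(M+1)W,\qquad i=0,\dots,d.$$

Suppose that all $d+1$ left-hand sides exceed $2(M+1)W$. Then, for each $i$,

$$\mu_i(\tau+i)>\tfrac12|y(\tau+i+1)|>0,\qquad|y(\tau+i+1)|\le2D|y(\tau+i)|.$$

Let $\Delta_i$ attain $\mu_i(\tau+i)$, and set $H_{ij}:=\Delta_i^\top f_{\tau+j}/\Delta_i^\top f_{\tau+i}$. Then $H_{ii}=1$, $|H_{ij}|\le1/M$ for $j<i$, and $|H_{ij}|\le(2D)^{j-i}$ for $j>i$. By Lemma 2 the matrix $H$ has rank $d+1$, which is impossible since each $\Delta_i\in\mathbb R^d$.

So one of these outputs has modulus at most $2(M+1)W$. By (17), $\xi(\tau+d+1)$ is at most a constant times $W$. The first case of (3) also follows from (17).

For the converse, fix a controller, set $w=r=0$, and choose $y(t_0)$ with $f_{t_0}\ne0$. Suppose that an interior point $\theta^*$ produces linearly independent $f_{t_0},\dots,f_t$. Perturb it in a direction which is orthogonal to $f_{t_0},\dots,f_{t-1}$ but not to $f_t$. This leaves the signals up to time $t$ unchanged and moves $y(t+1)$ through an open interval.

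By analyticity and independence, $f_0$ does not map this interval into a proper subspace. So we can continue until there are $d$ independent regressors, and then arrange that $y(t_0+d)\ne0$. This excludes every length up to $d$. ∎

### 6.2. First-Order Adaptive Control

Consider $y(t+1)=ay(t)+bu(t)+w(t)$, with $(a,b)$ in a compact set on which $b\ne0$. The control law $u=(r-ay)/b$ satisfies Assumption 1 with $N=1$. Since $d=2$, Theorem 1 provides a kernel of **length four** for every such set, even if the sign of $b$ is unknown.

In contrast, the ideal projection controller of [2] provides no finite kernel when its convex parameter set has an interior point $\theta^*$. To see this, set $w=r=0$ and $y(t_0)\ne0$, and write $\tilde\theta=\hat\theta-\theta^*$. Choose $\tilde\theta(t_0)$ small, and neither parallel nor orthogonal to $\hat\theta(t_0)$.

The control law makes $\phi(t)$ orthogonal to $\hat\theta(t)$. While $y(t)\ne0$, the update therefore replaces $\tilde\theta(t)$ by its orthogonal projection onto the line through $\hat\theta(t)$. The error does not grow, so the parameter constraint stays inactive. Moreover, $\hat\theta^\top\tilde\theta$ keeps its nonzero value.

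Thus $\tilde\theta(t+1)$ is a nonzero multiple of $\hat\theta(t)$, whereas $\hat\theta(t+1)$ is not a multiple of $\hat\theta(t)$. By induction, $\tilde\theta$ and $\hat\theta$ are never parallel. Hence $y(t+1)=-\tilde\theta(t)^\top\phi(t)$ is never zero.

### 6.3. Pole-Placement Adaptive Control

Consider the plant $\mathbf A(z^{-1})y(t)=\mathbf B(z^{-1})u(t)+w(t-1)$, where

$$\mathbf A=1-\sum_{j=1}^na_jz^{-j},\qquad\mathbf B=\sum_{j=1}^nb_jz^{-j}.$$

Suppose that the coefficients lie in a compact set on which the polynomials $z^n\mathbf A$ and $z^n\mathbf B$ are coprime. The equation $\mathbf{AL}+\mathbf{BP}=1$ then has a unique solution with $\mathbf L$ and $\mathbf P$ of degree at most $n-1$ in $z^{-1}$. This solution depends continuously on the coefficients, and $\mathbf L$ has constant term one.

The control law $\mathbf Lu=r-\mathbf Py$ is a static function of $x(t)$ and $r(t)$. For $t\ge t_0+n$ it gives

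$$y(t)=\mathbf Br(t)+\mathbf Lw(t-1),\qquad u(t)=\mathbf Ar(t)-\mathbf Pw(t-1).$$

By compactness, Assumption 1 holds with $N=2n-1$. Theorem 1, with $d=2n$, provides a kernel of length

$$\Big(2n+1+\big\lceil2\sqrt{2n-1}\,\big\rceil\Big)(2n-1)-1.$$

Unlike in [1], the parameter set need not be covered by two convex sets of coprime plants. We do not claim that the lengths in Sections 6.2 and 6.3 are optimal for these linear plants.

## 7. Summary and Conclusion

For plants of linear growth with $d\ge2$ linearly entering parameters in a compact set, a finite convolution bound can be achieved adaptively exactly when it can be achieved uniformly with the parameters known. If the known-parameter length is $N$, then the worst-case optimal adaptive length lies between $\Lambda N$ and $(\Lambda+1)N-1$, where $\Lambda=d+\lceil2\sqrt{d-1}\rceil$. This is exact for $N=1$, and for larger $N$ it leaves a gap of $N-1$ steps.

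We have optimized only the length. The gain in our construction grows exponentially with $d$, and the estimator requires a minimization over $\mathcal S$, which may be hard when $\mathcal S$ is not convex. The plant in Theorem 2 was built for the purpose, and we do not know whether the square-root term can be forced when $f$ is Lipschitz and $\mathcal S$ is convex.
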